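# When is gamma kernel density estimation with a parametric start consistent?

Claude

*Autonomous unpublished manuscript*

**MSC:** 62G07, 62G20, 62G32

**Keywords:** Asymmetric kernel; Heavy tail; Multiplicative bias correction; Semiparametric density estimation; Universal consistency

**Abstract.** This paper determines when a fitted gamma density, multiplied a fixed number of times by a gamma kernel correction factor, is consistent in $L^1$. Let the data have a finite mean and a finite second logarithmic moment, and let the smoothing parameter be asymptotically proportional to $n^{-\gamma}$, $0<\gamma<1/2$. Then consistency holds if and only if $1-F(x)=o\{(\log x/x)^{1/\gamma}\}$ and an explicit condition is met at the origin. At the usual smoothing rates, a Pareto tail therefore needs an index of at least $5/2$ for one correction and at least $9/2$ for two. We also characterize the fixed, bounded, continuous and positive starts that give consistency for every density, and we show that a clipped gamma start gives it too.

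## 1. Introduction

This paper asks for which densities the semiparametric multiplicative bias correction ("MBC") estimator of Hirukawa and Sakudo (2019) converges to the truth on the whole half-line. Let $X_1,\dots,X_n$ be drawn from a density $f$ on $(0,\infty)$, and let
$$K_x(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)}$$
be the gamma kernel of Chen (2000). Given a positive function $g$, called the start, put
$$f_0=g,\qquad f_{j+1}(x)=f_j(x)\left\{\frac1n\sum_{i=1}^n\frac{K_x(X_i)}{f_j(X_i)}\right\}.\tag{1}$$

Four familiar estimators have this form. For $g\equiv1$, $f_1$ is the ordinary gamma kernel estimator and $f_2$ is of the Jones et al. (1995, "JLN") type. For a fitted parametric $g$, $f_1$ is the Hjort and Glad (1995, "HG")-type estimator of Hagmann and Scaillet (2007), and $f_2$ is the Jones et al. (1999, "JSH")-type estimator of Hirukawa and Sakudo (2019). The latter authors name incomes and insurance claims as applications. They use a gamma start, with $b=\hat\sigma n^{-2/5}$ for HG and $b=\hat\sigma n^{-2/9}$ for JSH, where $\hat\sigma$ is the sample standard deviation.

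Pointwise expansions suggest that a wrong start changes only the bias constant. Much less is known globally. Without a start, $L^1$ consistency holds for classical kernels (Devroye, 1983) and for asymmetric kernels (Bouezmarni and Scaillet, 2005), and Ouimet (2026) gives minimax results for the gamma kernel and compactly supported targets. Igarashi and Kakizawa (2020) re-examine the JLN type under smoothness conditions. With a start, Hjort and Glad (1995, Remark 1) warn that isolated observations can be too influential at moderate bandwidths, but they regard the effect as harmless at small ones. To our knowledge, no criterion for global consistency has been given.

We show that the effect can survive as $b\to0$, and we find exactly when it does. Theorem 1 gives a necessary and sufficient condition for the gamma start, under two moment assumptions and with no smoothness of $f$. At a given smoothing rate, the condition does not depend on the number of corrections. Because JSH uses a larger $b$, it is consistent for fewer densities than HG. Theorem 2 measures the failure under heavy tails: the error is exponentially large, and the second correction only takes its square root on the logarithmic scale of accuracy. Theorem 3 identifies the safe starts among fixed, bounded, continuous and positive functions. For example, $\exp(-x^\tau)$ is safe if and only if $\tau\le1/2$. Theorem 4 repairs the gamma start.

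Section 2 contains the theory, Section 3 gives examples and advice, and Section 4 concludes.

Throughout, $k\ge1$ is fixed, $F$ is the distribution function of $f$, $L=\log n$, and $X_{(1)}$ and $X_{(n)}$ are the extreme observations. We write $\Delta_k=\int_0^\infty|f_k-f|$ and call $f_k$ consistent if $\Delta_k\to_p0$. The letters $c$ and $C$ denote positive constants free of $n$ that may change between occurrences, and $\asymp$ denotes equality up to such constants. "W.p.a.1" means with probability approaching one.

## 2. The MBC estimators

### 2.1. Definition

Constant factors in $g$ cancel in (1). The *gamma start* is therefore $\hat g(x)=x^{\hat\alpha-1}e^{-\hat\lambda x}$, where the maximum likelihood estimates solve
$$\log\hat\alpha-\frac{\Gamma'(\hat\alpha)}{\Gamma(\hat\alpha)}=\log\bar X-\frac1n\sum_i\log X_i,\qquad\hat\lambda=\hat\alpha/\bar X.\tag{2}$$
Replacing averages by expectations defines the pseudo true values $(\alpha,\lambda)$.

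It is convenient to measure length in units of $b$. Put $v_i=X_i/b$ and $\kappa(t,v)=v^te^{-v}/\Gamma(t+1)$. Let $\phi_0(t)$ be any constant multiple of $g(bt)$, and let $\phi_j(t)=nbf_j(bt)$ for $j\ge1$. Then $\int f_k=n^{-1}\int\phi_k$, and (1) becomes
$$\phi_{j+1}=\phi_j\rho_j,\qquad\rho_j(t)=\int\kappa(t,v)\,\mu_j(dv),\qquad\mu_j=\sum_i\frac{\delta_{v_i}}{\phi_j(v_i)}.$$
In particular, $d\mu_{j+1}=d\mu_j/\rho_j$. Keeping only the term of one observation $v$ in each sum gives
$$\phi_j(v)\ge\kappa(v,v)\quad(j\ge1),\qquad\phi_k(t)\ge\frac{\phi_0(t)\,\kappa(t,v)^k}{\phi_0(v)\phi_1(v)\cdots\phi_{k-1}(v)}.\tag{3}$$
For the gamma start we take $\phi_0(t)=t^\beta e^{-\varepsilon t}$, where $\beta=\hat\alpha-1$ and $\varepsilon=\hat\lambda b$.

### 2.2. Local convergence properties

**Assumption 1.** The $X_i$ are i.i.d. with a density $f$ on $(0,\infty)$.

**Assumption 2.** $b/b_n\to_p1$, where $b_n$ is nonrandom, $b_n\to0$ and $n\sqrt{b_n}\to\infty$.

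**Assumption 3.** $EX<\infty$, $E(\log X)^2<\infty$, and $b_n=c_0n^{-\gamma}$ with $c_0>0$ and $0<\gamma<1/2$.

Assumption 3 is used only for the unmodified gamma start. It implies $(\hat\alpha,\hat\lambda)\to_p(\alpha,\lambda)$. The two rules of thumb in Section 1 meet the requirements on $b$ whenever $X$ has finite variance.

Let $D(t,v)=t\log(t/v)-t+v$. Stirling's formula and the inequality $\log y\le y-1$ give
$$\kappa(t,v)=\kappa(t,t)e^{-D(t,v)},\quad\kappa(t,t)\asymp(1+t)^{-1/2},\quad(\sqrt t-\sqrt v)^2\le D(t,v)\le\frac{(t-v)^2}{v}.\tag{4}$$
With $I_m=(m^2,(m+1)^2]$ for $m\ge0$, it follows that
$$\kappa(t,v)\le\frac{Ce^{-(l-m)^2/2}}{1+\max(l,m)}\qquad(t\in I_l,\ v\in I_m),\tag{5}$$
$$\kappa(t,v)\ge cv^{-1/2}\qquad(v\ge1,\ |\sqrt t-\sqrt v|\le2).\tag{6}$$

The first lemma bounds every correction factor after the initial one. It adapts the covering argument used in kernel regression by Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

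**Lemma 1.** *For every start, sample, $b$ and $j\ge1$, we have $\rho_j(t)\le C\{1+\log^+(1/t)\}$. For $t\ge1$, the observations with $|\sqrt{v_i}-\sqrt t|>R$ contribute at most $Ce^{-cR^2}$ to $\rho_j(t)$. The constants are absolute.*

**Proof.** If $\kappa\ge q>0$ on $J\times J$, then $\rho_{j-1}\ge q\mu_{j-1}(J)$ on $J$, so that
$$\mu_j(J)\le1/q.\tag{7}$$
By (6), $\mu_j(I_m)\le C(1+m)$ for $m\ge1$. By (5), such an $I_m$ contributes at most $Ce^{-(l-m)^2/2}$ to $\rho_j(t)$ when $t\in I_l$.

Split $I_0$ into $J_0=(e^{-1},1]$ and $J_r=(\exp(-2^r),\exp(-2^{r-1})]$ for $r\ge1$. On $J_r\times J_r$ we have $v^t\ge e^{-1}$, and hence $\kappa\ge e^{-2}$. Thus $I_0$ contributes at most
$$\frac{C}{\Gamma(t+1)}\Big\{1+\sum_{r\ge1}\exp(-2^{r-1}t)\Big\}\le Ce^{-t}\{1+\log^+(1/t)\}.$$
Summing these contributions proves both claims. ■

Call a possibly random start *regular* if it has two properties:

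- On each compact subset of $(0,\infty)$, $\log g$ is bounded and equicontinuous in probability.
- Uniformly in $u>0$, $-\log g(u)\le O_p(1)(1+u+|\log u|)$.

The gamma start is regular whenever $(\hat\alpha,\hat\lambda)=O_p(1)$.

**Lemma 2.** *Under Assumptions 1 and 2, a regular start gives $\int_\delta^T|f_k-f|\to_p0$ for all $0<\delta<T<\infty$. Consequently,*
$$\Delta_k=\int f_k-1+o_p(1).\tag{8}$$

**Proof.** Let $x\in[\delta,T]$. For $u\notin[\delta/2,2T]$ we have $D(x,u)\ge c(1+u+|\log u|)$ and $K_x(u)\le Cb^{-1}e^{-D(x,u)/b}$. Such observations contribute $O_p(e^{-c/b})$ to $f_1(x)$, uniformly in $x$. For the others, $g(x)/g(X_i)=O_p(1)$ uniformly, and $K_x(X_i)\le Cb_n^{-1/2}\exp\{-c(x-X_i)^2/b_n\}$ w.p.a.1. By Lemma 1,
$$f_k\le O_p(1)(\bar f+1)\quad\text{on }[\delta,T],\tag{9}$$
where $\bar f$ is a Gaussian kernel estimator with a nonrandom bandwidth of order $\sqrt{b_n}$.

Now let $x\in(\delta,T)$ be a Lebesgue point of $f$. Put $h=\sqrt{xb_n}$ and $\nu_n=(nh)^{-1}\sum_i\delta_{(X_i-x)/h}$. Chebyshev's inequality gives $\nu_n(J)\to_pf(x)|J|$ for bounded intervals $J$. Also, $E\nu_n([-y,y])\le C_xy$ for all $y>0$. By Stirling's formula, $hK_{x+hy'}(x+hy)$ converges in probability, locally uniformly, to the standard normal density at $y-y'$. Together with the Gaussian bound above, these facts prove the case $j=1$ of
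$$\sup_{|y'|\le R}|f_j(x+hy')-f(x)|\to_p0\qquad\text{for every }R.\tag{10}$$

If $f(x)=0$, Lemma 1 extends (10) to every $j$. If $f(x)>0$, assume (10) for $j$ and consider the correction factor in (1) at $x+hy'$. The observations with $|X_i-x|\le R'h$ contribute the normal probability of $[-R'-y',R'-y']$ plus $o_p(1)$, uniformly in $|y'|\le R$. By Lemma 1, the rest contribute at most $Ce^{-c(R'-R)^2}$ w.p.a.1. Letting $R'\to\infty$ proves (10) for $j+1$.

Where $f_k\le A(\bar f+1)$ for a constant $A\ge1$, we have
$$|f_k-f|\le\min\{|f_k-f|,A(f+1)\}+A|\bar f-f|.$$
The integral of the first term over $[\delta,T]$ tends to zero in mean, by (10) and dominated convergence. The integral of the second tends to zero in probability, because a Gaussian kernel estimator with bandwidth $h\to0$, $nh\to\infty$, is $L^1$ consistent for every density (Devroye, 1983). With (9), this proves the first claim. It follows that $\int(f-f_k)^+\to_p0$, which gives (8). ■

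Only mass that escapes to $0$ or $\infty$ can therefore cause inconsistency. To bound that mass, define
$$M(v)=\int_0^\infty\{1+\log^+(1/t)\}^{k-1}\big(1+|\sqrt t-\sqrt v|\big)\,\kappa(t,v)\frac{\phi_0(t)}{\phi_0(v)}\,dt.$$

**Lemma 3.** *In the setting of Lemma 2, suppose that $M(v_i)\le A_n+e_i$ for all $i$, where $A_n=O_p(1)$, $e_i\ge0$ and $n^{-1}\sum_ie_i\to_p0$. Then $f_k$ is consistent. If $\int_0^bf_k\to_p0$, it suffices to verify the hypothesis with the integral in $M$ restricted to $t>1$.*

**Proof.** Lemma 1 gives $\phi_k\le C\{1+\log^+(1/t)\}^{k-1}\phi_1$. If $X_i\in[2\delta,T/2]$ and $bt\notin[\delta,T]$, then $|\sqrt t-\sqrt{v_i}|\ge c_{\delta,T}/\sqrt b$. Hence
$$\int_{[\delta,T]^c}f_k\le\frac Cn\sum_iM(v_i)\left[\mathbf 1\{X_i\notin[2\delta,T/2]\}+C_{\delta,T}\sqrt b\right].$$
The same inequality holds with $x>b$ on the left and $t>1$ on the right. Let $n\to\infty$, then $\delta\to0$ and $T\to\infty$, and apply Lemma 2. ■

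### 2.3. Global convergence properties under the gamma start

The relevant conditions on the tail and at the origin are as follows.

**(T)** $1-F(x)=o\{(\log x/x)^{1/\gamma}\}$ as $x\to\infty$.

**(O)** Either $\alpha\le1$, or $\alpha>1$ and, as $x\to0$,
$$F(x)=o\left[\left\{x\,|\log x|^{\alpha/(\alpha-1)}\right\}^a\right],\qquad\text{where }\frac1a=\gamma+\frac1{\alpha-1}.$$

The next two lemmas evaluate the mass created by the largest and by the smallest observations. The first is deterministic.

**Lemma 4.** *Let $(\hat\alpha,\hat\lambda)$ lie in a fixed compact subset of $(0,\infty)^2$, let $V=\max_iv_i$ satisfy $\hat\alpha+2\le V\le n^2$, and fix $\eta>0$. The following hold for all sufficiently small $b$.*

*(i) The integral of $f_k$ over some interval of length $b$ is at least $\exp\{(1-\eta)\varepsilon^2V/(2k)-CL\}$.*

*(ii) If $\min_iv_i\ge n^{-C_0}$ for a fixed $C_0$, then $\int f_k\le\exp\{(1+\eta)\varepsilon^2V/(2k)+CL\}$.*

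**Proof.** (i) For $v\le V$ we have $\kappa(V,v)(V/v)^\beta\le C$. This is immediate if $\beta\le0$, and otherwise the left side equals $\kappa(V-\beta,v)V^\beta\Gamma(V-\beta+1)/\Gamma(V+1)$. Thus $\phi_1(V)\le Cn$, and Lemma 1 gives $\phi_j(V)\le Cn$ for $1\le j<k$. By (3) and (4), for $V/2\le t\le2V$,
$$\phi_k(t)\ge n^{-C}\exp\{\varepsilon(V-t)-kD(t,V)\}.$$
The exponent has second derivative $-k/t$. Its maximum is at $t_*=Ve^{-\varepsilon/k}$ and equals
$$kV(e^{-\varepsilon/k}-1+\varepsilon/k)\ge(1-\varepsilon)\varepsilon^2V/(2k).$$
Integrating over $[t_*,t_*+1]$ proves (i).

(ii) We may take $\eta$ small. We show by induction that $\phi_j$ is a sum of $n^j$ terms of the form
$$t^\beta\kappa(t,t)^je^{H-jD(t,z)},\qquad0<z\le V,\quad H\le(1+C_j\eta)\frac{\varepsilon^2z}{2j}+CL,\tag{11}$$
where $C_j$ depends only on $j$. For $j=1$, the observation $v$ gives $z=ve^{-\varepsilon}$ and $H=v(e^{-\varepsilon}-1+\varepsilon)-\beta\log v$, as required.

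Multiplying a term of $\phi_j$ by $\kappa(t,v)/\phi_j(v)$ gives a term of $\phi_{j+1}$ with
$$z'=(z^jv)^{1/(j+1)},\qquad H'=H-G-\log\phi_j(v),\qquad G=jz+v-(j+1)z'.$$
Now $\phi_j(v)$ is at least $\kappa(v,v)$, and it is at least the term (11) evaluated at $v$. Since $n^{-C_0}\le v\le n^2$, we obtain
$$H'\le\min\{H,jD(v,z)\}-G+CL.$$

Put $y=v/z$. The function $G/z=j+y-(j+1)y^{1/(j+1)}$ is convex and nonnegative, and it vanishes only at $y=1$. If $|\log y|>\eta$, then $G\ge c_\eta z\ge H-CL$ for small $b$, and so $H'\le CL$. If $|\log y|\le\eta$, Taylor expansion at $y=1$ gives $G\ge(1-C_j'\eta)jD(v,z)/(j+1)$, where $C_j'$ depends only on $j$. In that case
$$H'\le\frac{j+C_j'\eta}{j+1}H+CL,\qquad z\le e^\eta z'.$$
Either way, (11) holds for $j+1$.

Finally, $\int t^\beta e^{-kD(t,z)}dt\le n^C$ by (4). Sum the terms and rename $\eta$. ■

**Lemma 5.** *Let Assumptions 1–3 hold with $\alpha>1$ and $\hat\alpha-\alpha=O_p(n^{-1/2})$, and let $F(x)=O(x^p)$ at zero for some $p>0$. For a sufficiently small fixed $\theta>0$, put*
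$$W=\sum_{v_i\le n^{-\theta}}v_i^{-\beta},\qquad W'=\sum_{v_i>n^{-\theta}}v_i^{-\beta}e^{-v_i/2}.$$
*Then, w.p.a.1, $W'\le n^{1-2\theta}$ and*
$$\frac{cW}{nL^\alpha}-o(1)\le\int_0^bf_k\le\frac{CW}{nL^\alpha}+o(1).\tag{12}$$

**Proof.** Take $\theta<1/2$ with $\theta(\alpha+2)<\gamma p/2$. There are $O_p(n^{1-\gamma p/2})$ observations below $\sqrt{b_n}$, and the larger ones contribute $o_p(1)$ to $W'$. This proves the bound on $W'$.

Fix $C_0>\max(1,1/p)$. Then, w.p.a.1, the observations counted in $W$ lie in $B=[n^{-C_0},n^{-\theta}]$, and
$$cWn^{-C_0t}\le\rho_0(t)\le C(Wn^{-\theta t}+n^{1-2\theta})\qquad(t\le1).\tag{13}$$
If $W\le n^{1-\theta}$, Lemma 1 gives $\int_0^bf_k\le Cn^{-\theta}$, and (12) follows.

Suppose instead that $W>n^{1-\theta}$, and let $1\le j<k$. We first remove the logarithm from the bound in Lemma 1. By (13), $\rho_0\le CW$ on $B$, so $\mu_1(B)\ge c$. Lemma 1 gives $\rho_j\le CL$ on $B$. Therefore $\mu_j(B)\ge cL^{-k}$, and $\rho_j(t)\ge cL^{-k}n^{-C_0t}$ for $t\le1$. With $t_0=\theta/(2kC_0)$, the identity $d\mu_j=d\mu_0/(\rho_0\cdots\rho_{j-1})$ yields
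$$\mu_j\big((n^{-\theta},t_0]\big)\le CL^{k^2}n^{\theta/2}W'/W\le CL^{k^2}n^{-\theta/2}\to0.$$
By (7), the sets $B$ and $(t_0,1]$ have bounded $\mu_j$-measure. Thus $\mu_j(I_0)\le C$, and the proof of Lemma 1 now gives $\rho_j\le C$ everywhere.

This in turn gives $\mu_j(B)\ge c$ and $\rho_j(t)\ge cn^{-C_0t}$ for $t\le1$. Hence
$$cWt^\beta n^{-kC_0t}\le\phi_k(t)\le Ct^\beta(Wn^{-\theta t}+n^{1-2\theta})\qquad(t\le1).$$
Integrate over $(0,1]$ and use $L^{\hat\alpha}\asymp L^\alpha$. ■

**Theorem 1.** *Under Assumptions 1–3, and for each fixed $k\ge1$, the estimator $f_k$ with the gamma start is consistent if and only if (T) and (O) hold.*

**Proof.** *Necessity of (T).* The general hypotheses of Lemma 4 hold w.p.a.1, because $\bar X/b\le V\le n\bar X/b$. If (T) fails, there are $y_l\to\infty$ with $1-F(y_l)\ge c(\log y_l/y_l)^{1/\gamma}$. Fix $A>0$, and let $n_l$ be the largest $n$ with $AL/b_n\le y_l$. Then $n_l\{1-F(y_l)\}$ is bounded away from zero. Along this subsequence, so is the probability that $X_{(n)}\ge AL/b_n$. Since $\varepsilon^2V=\hat\lambda^2bX_{(n)}$, Lemma 4(i) with $A$ large gives $\limsup P(\int f_k\ge n)>0$.

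Assume (T) from now on. Since $\gamma<1/2$, we have $EX^2<\infty$, and so $\hat\alpha-\alpha=O_p(n^{-1/2})$. Also, $X_{(n)}=o_p(L/b_n)$. For $\alpha>1$, put
$$x_n=b_n(nL^\alpha)^{-1/(\alpha-1)}.$$
Then $\{x_n|\log x_n|^{\alpha/(\alpha-1)}\}^a\asymp1/n$, so (O) is equivalent to $nF(x_n)\to0$. In the setting of Lemma 5, $v_i^{-\beta}\asymp v_i^{1-\alpha}$ uniformly over the terms of $W$, w.p.a.1.

*Sufficiency.* Let $v\ge1$ and $d=|\sqrt t-\sqrt v|$. Then
$$\varepsilon(v-t)\le2\varepsilon\sqrt v\,d\le d^2/2+2\varepsilon^2v,\qquad(t/v)^\beta\le\min(t,1)^\beta(1+d)^C.$$
By (4), $M(v)\le C\exp(2\varepsilon^2v)$. Hence $M(v_i)=O_p(1)$ uniformly over $b\le X_i\le1/b_n$. The observations above $1/b_n$ form a proportion $O_p(b_n)$ of the sample, and they satisfy $M(v_i)\le n^{o_p(1)}$ uniformly. They contribute $o_p(1)$ to $n^{-1}\sum_iM(v_i)$.

It remains to treat $v_i<1$, for which $M(v_i)\le Cv_i^{-\beta}$. If $\alpha\le1$, this bound is uniformly $O_p(1)$, because $\beta^+=O_p(n^{-1/2})$ and $\max_i|\log v_i|=o_p(\sqrt n)$. Lemma 3 then gives consistency.

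If $\alpha>1$, condition (O) allows Lemma 5 with any $p<a$, and $X_{(1)}>x_n$ w.p.a.1. Moreover,
$$E\left[(b_n/X)^{\alpha-1}\mathbf 1\{x_n<X\le b_n\}\right]\le nL^\alpha\sum_{l\ge0:\,2^lx_n\le b_n}2^{-l(\alpha-1)}F(2^{l+1}x_n)=o(L^\alpha).$$
The last step uses $a<\alpha-1$ and $F(2^{l+1}x_n)=o(2^{la}/n)$, which holds uniformly over the sum. Thus $W=o_p(nL^\alpha)$, and (12) gives $\int_0^bf_k\to_p0$. When the integral is restricted to $t>1$, we have $M(v)\le Cv^{1-\beta}$ for $v<1$. The sum of these bounds over $v_i<1$ is at most $C(Wn^{-\theta}+W')=o_p(n)$. Lemma 3 again gives consistency.

*Necessity of (O).* Let $\alpha>1$ and $\limsup nF(x_n)>0$. Suppose first that $F(x)=O(x^p)$ for some $p>0$, and apply Lemma 5 with $\theta<1/(\alpha-1)$. Along a subsequence, $X_{(1)}\le x_n$ with probability bounded away from zero. On that event $W\ge cnL^\alpha$, apart from a set of vanishing probability. Then (12) gives $\int_0^bf_k\ge c$, whereas $F(b)\to_p0$.

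If there is no such $p$, then for every $q>1$ we have $F(n^{-q})\ge1/n$ infinitely often. For these $n$, the smallest rescaled observation $v$ satisfies $v\le n^{1-q}$ with probability at least $1-e^{-1}-o(1)$. Put $\ell=\log(1/v)$. Each term of $\phi_1(v)$ is bounded, so Lemma 1 gives $\phi_j(v)\le Cn\ell^k$ for $1\le j<k$. Since $\kappa(t,v)\ge c$ for $t\le1/\ell$, (3) yields
$$\int f_k\ge cv^{-\beta}\ell^{-C}n^{-k}.$$
The right side diverges if $q$ is large. ■

**Theorem 2.** *Let Assumptions 1–3 hold, and use the gamma start.*

*(i) If $b_nX_{(n)}/L\to_p\infty$ and $F(x)=O(x^p)$ at zero for some $p>0$, then*
$$\log\Delta_k=\{1+o_p(1)\}\frac{\lambda^2b_nX_{(n)}}{2k}.$$

*(ii) If $b=b_n$ and $\log P(n/2<X\le n)=o(n^{1-\gamma})$, then both $E\Delta_k$ and $E\int_0^\infty(f_k-f)^2$ exceed $\exp(cn^{1-\gamma})$ for large $n$.*

**Proof.** Part (i) follows from the two parts of Lemma 4, since $|\Delta_k-\int f_k|\le1$ and $\eta$ is arbitrary.

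For (ii), consider the event that $n/2<X_1\le n$ and that the averages of $X_i$ and $\log X_i$ over $i\ge2$ are within a small fixed distance of their expectations. Its probability is $\exp\{-o(n^{1-\gamma})\}$. On it, (2) keeps $(\hat\alpha,\hat\lambda)$ in a compact subset of $(0,\infty)^2$, and $n/(2b)\le V\le n^2$. By Lemma 4(i), some interval of length $b$ carries mass at least $\exp(cn^{1-\gamma})$. This gives the first bound, and the Cauchy–Schwarz inequality gives the second. ■

Three consequences deserve mention. First, suppose that $1-F(x)\sim cx^{-\tau}$ with $1<\tau<1/\gamma$, and that $F(x)=O(x^p)$ at zero. Then $n^{\gamma-1/\tau}\log\Delta_k$ has a Fréchet limit law. For a common $b$, we also have $\log\Delta_2/\log\Delta_1\to_p1/2$.

Second, renormalization does not help. By Lemma 2, $f_k/\int f_k$ is consistent exactly when $f_k$ is. In the setting of Theorem 2(i), its $L^1$ error tends to the largest possible value, $2$.

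Third, Theorem 2(ii) covers lognormal data. Hirukawa and Sakudo (2019) state a mean integrated squared error of order $n^{-8/9}$ provided that two expectations are finite. Both are finite for the lognormal, because the functions involved are bounded by powers of $x$ and $1/x$. Their expansion therefore requires a further tail condition if the integral runs over the whole half-line. Compactness of the parameter space does not replace that condition, since Lemma 4 is uniform over compact sets.

### 2.4. Starts that are consistent for every density

For $h>0$, define
$$A_g(h)=\sup_{s\ge0}\frac{\text{average of }g\text{ over }[s^2,(s+h)^2]}{\text{minimum of }g\text{ over }[s^2,(s+h)^2]}.$$
This is a single-scale version of the $A_1$ constant of Muckenhoupt (1972).

**Theorem 3.** *Let $g$ be fixed, bounded, continuous and positive on $[0,\infty)$, and let $b=b_n$ satisfy Assumption 2. For each fixed $k\ge1$, $f_k$ is consistent for every density on $(0,\infty)$ if and only if*
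$$\limsup_nA_g(\sqrt{b_n})<\infty.\tag{14}$$
*If $g$ is eventually nonincreasing, (14) is equivalent to $\inf_{s\ge0}g\{(s+1)^2\}/g(s^2)>0$.*

**Proof.** Write $I(s)=[s^2,(s+1)^2]$ in the rescaled variable.

*Sufficiency.* Suppose that $A_g(\sqrt b)\le A$. If $|s-s'|\le1/2$, the intersection of $I(s)$ and $I(s')$ covers at least a quarter of each. Hence $\min_{I(s')}\phi_0\le4A\min_{I(s)}\phi_0$. Iterating this inequality gives
$$\frac1{|I_l|}\int_{I_l}\phi_0\le A(4A)^{2|l-m|}\phi_0(v)\qquad(v\in I_m).\tag{15}$$
Used with $l=0$ at one fixed $n$, (15) gives $-\log g(u)\le C(1+\sqrt u)$, so $g$ is regular. For large $n$, $\phi_0$ varies by a factor of at most 2 on $I_0$, so the logarithmic weight in $M$ costs only a constant. Now (5) and (15) give $\sup_vM(v)\le C$, and Lemma 3 applies.

*Necessity.* If (14) fails, then along a subsequence there are intervals $I(s)$ and points $u/b\in I(s)$ such that the average of $\phi_0$ over $I(s)$ equals $Q\phi_0(u/b)$, with $Q\to\infty$. Continuity and positivity of $g$ force $u\to\infty$.

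Put $\pi=\max(Q^{-1/2},\sqrt b)$, which tends to zero. Starting from $n_0=2$ and $u_0=0$, choose increasing $n_l$ from the subsequence so that the corresponding values satisfy $b<1$ and
$$\pi_l\le\frac{2^{-l}}{n_{l-1}},\qquad\sqrt{u_l}\ge\sqrt{u_{l-1}+1}+1,\qquad\frac{e^{-1/b}\sup g}{\min_{[0,u_{l-1}+1]}g}\le\sqrt b.$$
Let $f$ spread mass $\pi_l$ uniformly over an interval that starts at $u_l$, has length at most $b_{n_l}$, and is so short that $g$ varies on it by a factor of at most 2. Spread the remaining mass over $(0,1]$.

Take $n=n_l$ and $v=u_l/b$. W.p.a.1, no later interval is sampled, and the $l$th contains $N\ge n\pi_l/2$ observations. At each of these, (4) and the choice of $n_l$ give
$$\phi_1(v_i)\le C(N+n\sqrt b)v^{-1/2}\le CNv^{-1/2}.$$
Lemma 1 gives the same bound for $\phi_j(v_i)$, $1\le j<k$. By (6), on $I(s)$ we then have $\rho_j\ge c$ for $1\le j<k$, and $\phi_1(t)\ge cNv^{-1/2}\phi_0(t)/\phi_0(v)$. Since $|I(s)|\asymp\sqrt v$, it follows that $\int f_k\ge c\pi_lQ_l\to\infty$.

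*Monotone case.* A positive infimum bounds $A_g(h)$ for all $h\le1$, by monotonicity for large $s$ and by continuity for bounded $s$. Conversely, $A_g(h)<\infty$ gives $g\{(s+h/2)^2\}\le4A_g(h)g\{(s+h)^2\}$ for large $s$. Applying this $\lceil2/h\rceil$ times shows that the infimum is positive. ■

Theorem 3 indicates that $\log g$ should be Lipschitz in $\sqrt{x/b}$. This leads to the *clipped gamma start*
$$\hat g^c(x)=\hat g\left[\min\left\{\max(x,b),\ \frac1{\hat\lambda^2b}\right\}\right].$$
The idea of flattening a start is due to Hjort and Glad (1995, Remark 1), who flatten a normal start beyond 2.5 standard deviations. Here the clipping points move with $b$.

**Theorem 4.** *Under Assumptions 1 and 2 alone, and for each fixed $k\ge1$, both $g\equiv1$ and $g=\hat g^c$ give a consistent $f_k$. If $b_n=c_0n^{-\gamma}$ with $0<\gamma<2$, then on each compact subset of $(0,\infty)$ the estimators started from $\hat g^c$ and $\hat g$ differ uniformly by $O_p(e^{-c/b_n})$.*

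**Proof.** We first show that $(\hat\alpha,\hat\lambda)=O_p(1)$ for every $f$. The right side of the first equation in (2) is the average of $Y_i-1-\log Y_i\ge0$, where $Y_i=X_i/\bar X$. Choose $q_1<q_2$ with $F(q_1)>0$ and $F(q_2)<1$. Whatever $\bar X$ is, the bound $|\log Y_i|\ge\frac12\log(q_2/q_1)$ holds either for all $X_i\le q_1$ or for all $X_i\ge q_2$. The average is therefore bounded away from zero w.p.a.1, which gives $\hat\alpha=O_p(1)$. As $1/\bar X=O_p(1)$, also $\hat\lambda=O_p(1)$. Hence $\hat g$ and $\hat g^c$ are regular.

For $\hat g^c$, the function $s\mapsto\log\phi_0(s^2)$ has derivative $2\beta/s-2\varepsilon s$ on $(1,1/\varepsilon)$ and is constant on either side. Therefore
$$\phi_0(t)/\phi_0(v)\le\exp\{(2|\beta|+2)|\sqrt t-\sqrt v|\}.$$
By (4), $\sup_vM(v)=O_p(1)$, and the same is true for $g\equiv1$. Lemma 3 gives consistency.

For $k=1$, the second claim follows from the first paragraph of the proof of Lemma 2, since the two starts agree on $[\delta/2,2T]$ w.p.a.1. Suppose that it holds for $j$ corrections on every compact set, and let $x\in[\delta,T]$. By Lemma 1, observations outside $[\delta/2,2T]$ contribute $O(e^{-c/b})$ to either correction factor. The others satisfy $\phi_j(v_i)\ge c\sqrt b$ by (3), and $\phi_j(x/b)=O_p(n)$ by (9). The next correction thus enlarges the difference by at most a power of $n$, which is absorbed by decreasing $c$. ■

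## 3. Practical implications

### 3.1. Examples

Table 1 applies Theorems 1 and 4 with the rule-of-thumb smoothing parameters. The Lomax law has $1-F(x)=(1+x)^{-\tau}$. It is a scale mixture of exponentials, so (2) and Jensen's inequality give $\alpha<1$, and only (T) matters. In the second row, (T) holds, and (O) reduces to $\alpha\le1+1/(1-\gamma)$.

**Table 1.** Consistency in $L^1$.

| True density | HG ($\gamma=2/5$) | JSH ($\gamma=2/9$) | Flat or clipped start |
|---|---|---|---|
| Lomax, $\tau>2$ | iff $\tau\ge5/2$ | iff $\tau\ge9/2$ | yes |
| All positive moments finite, $0<f(0+)<\infty$ | iff $\alpha\le8/3$ | iff $\alpha\le16/7$ | yes |
| Lognormal | yes | yes | yes |

For Lomax data with $\tau=3$, the ordinary, JLN and HG estimators are all consistent. The logarithm of the JSH error, in contrast, grows at the rate $n^{1/9}$.

### 3.2. Guidance for practitioners

The simulations of Hirukawa and Sakudo (2019) use light-tailed laws and evaluate the estimates on $[0,5]$, so they cannot display the right-tail failure. The theory suggests three precautions.

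1. Integrate the estimate over the whole half-line before renormalizing. By (8), the excess over one equals the $L^1$ error up to $o_p(1)$.
2. When a gamma start is wanted, clip it at $b$ and $1/(\hat\lambda^2b)$. At the usual smoothing rates, this restores consistency and changes interior estimates by an exponentially small amount.
3. Among fixed starts, a Lomax density is safe for all data. Exponential and half-normal densities are not, whichever nonrandom sequence satisfying Assumption 2 is used.

## 4. Conclusion

A misspecified gamma start is harmless for consistency on compact subsets of $(0,\infty)$, but it can create unbounded mass near the extreme observations. Under Assumptions 1–3, conditions (T) and (O) say exactly when the estimator remains consistent. No fixed number of further corrections relaxes them, whereas clipping the start removes the need for both. The results concern Chen's unmodified gamma kernel. Other asymmetric kernels, and global rates for the clipped estimator, are not treated here.
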